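\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\avg}{avg}

\title{An Odds Comparison Approach to the Convergence of Convexified Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Hur and Liang that their fixed-point algorithm for convexified matching converges at a dimension-free rate. The hypotheses and constants are unchanged. Existing arguments rely on the strong convexity of entropy, that is, on Pinsker's inequality. Ours uses only the way odds change under reweighting and the bound $t(1-t)\le 1/4$. It also controls the relative error of every individual matching weight. We then derive their second theorem, on steepest descent, from a single identity. That theorem needs a condition on the initial coupling, which we supply, and we show that it fails without one.
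\end{abstract}

{\small\textbf{\textit{Keywords---}} Convexified matching, matrix scaling, odds ratio, contraction, entropic regularization.}

\section{Introduction}

Convexified matching, proposed by Hur and Liang \cite{HL24}, imputes the counterfactual outcome of each treated unit by a weighted average of control outcomes. The weights form a coupling that minimizes a quadratic imbalance plus an entropy penalty. The method is practical because this coupling can be computed by a small number of matrix scalings. The main guarantee, Theorem~1 of \cite{HL24}, says that a fixed-point iteration contracts in $L^1$ when the penalty is large enough, at a rate with no explicit dependence on the dimensions. Their Theorem~2 treats a damped iteration for any penalty. This paper asks how little is needed to prove these results. Three lines of earlier work are relevant: entropic stability, order comparisons, and relative smoothness.

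Entropic stability is the known route to the contraction. One first shows that the entropic optimal coupling is a Lipschitz function of the cost, from $L^\infty$ to $L^1$. This is Lemma~1 of \cite{HL24}, and it appears earlier in \cite[Proposition~2]{ABRN19} and \cite[Proposition~3.12]{EN22}. The shortest proof we know adds the optimality relations of two transport problems to bound a symmetrized Kullback--Leibler divergence, and then applies H\"older's inequality on one side and Pinsker's on the other; see \cite[Lemma~4.5]{EN22} and the comment following it. This is brief once Pinsker's inequality is granted, but it proves more than the contraction requires. The cost perturbations created by the algorithm remain small even after their sizes are \emph{summed over the columns}. For such perturbations we can dispense with divergences and optimality relations altogether.

Order comparisons go back to the uniqueness proof for matrix scaling \cite{Sin67}. Landa \cite[Lemma~9]{Lan20} turned Sinkhorn's uniqueness argument into a stability bound whose constants depend on the extreme entries of the matrix; see \cite[Theorem~2.5]{DLP26} for a bound that depends on the overlap of the rows instead. Our argument is also a comparison, but its constant does not depend on the matrix being scaled. In this respect it resembles O'Cinneide's entrywise bounds for Markov chains \cite{OCi93}. The key observation is that \emph{a set of columns cannot gain mass in every row, because its total mass is prescribed}. This limits how unevenly the rows can be reweighted. We finish with a known bound on total variation by Hilbert's projective metric \cite{RKW11}, \cite[Theorem~5.1]{CF23}, whose linear form we prove in one line.

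Relative smoothness \cite{BBT17,LFN18} is the general framework for the damped iteration. Here we claim no new mechanism. We shorten the usual argument by exploiting the affine constraints, which allow one exact identity to replace the variational inequalities and the three-point manipulations. The identity is a form of Csisz\'ar's Pythagorean theorem \cite{Csi75}, the telescoping goes back to Arimoto \cite{Ari72}, and the geometric rate obtained along the way is known from \cite[Theorem~3.1]{LFN18}.

In summary, we prove the contraction theorem at full strength by applying one formula for odds twice. The same proof gives entrywise convergence. We also prove the steepest descent theorem after a necessary correction. Apart from Sinkhorn's theorem, which is needed to define the algorithms, and the contraction mapping principle, the paper is self-contained.

\paragraph{Notation}
For matrices, we write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, $\|A\|_1=\sum_{i,j}|A_{ij}|$, and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. The functions $\exp$ and $\log$ act entrywise, and $0\log0=0$. Fix probability vectors $a\in\R^n$ and $b\in\R^m$ with positive entries. The set $\Pi_{a,b}$ consists of the nonnegative $n\times m$ matrices with row sums $a$ and column sums $b$, and $\Pi_{a,b}^+$ consists of those with positive entries. Put $h(\pi)=\sum_{i,j}\pi_{ij}\log(\pi_{ij}/e)$ and $D(\pi,P)=\sum_{i,j}\pi_{ij}\log(\pi_{ij}/P_{ij})$.

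\section{Setup: Couplings and Matrix Scaling}

Given a symmetric $H\in\R^{n\times n}$, a matrix $C\in\R^{n\times m}$, and $\lambda\ge0$, consider
\begin{equation}\label{eq:problem}
\min_{\pi\in\Pi_{a,b}} f(\pi),\qquad f=g+\lambda h,\qquad g(\pi)=\tfrac12\langle\pi,H\pi\rangle+\langle C,\pi\rangle .
\end{equation}
In the matching problem, rows are control units and columns are treated units, and $H$ is a multiple of the kernel matrix of the controls. The outcome imputed to unit $j$ is $\sum_i(\pi_{ij}/b_j)Y_i$, where $Y_i$ are the control outcomes. Both algorithms for \eqref{eq:problem} call the following subroutine, which is taken to be exact, as in \cite{HL24}.

\begin{definition}[Sinkhorn \cite{Sin67}]
For each $G\in\R^{n\times m}$, exactly one matrix in $\Pi_{a,b}$ has the form
\begin{equation}\label{eq:scaling}
S(G)_{ij}=\exp(G_{ij}+u_i+v_j),\qquad u\in\R^n,\quad v\in\R^m.
\end{equation}
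It is the limit obtained by alternately rescaling the rows and columns of $e^G$ to have sums $a$ and $b$.
\end{definition}

\section{Optimization: Two Convergence Theorems}

\subsection{Fixed-Point Algorithm}

For $\lambda>0$, Algorithm~2 of \cite{HL24} starts from any $\pi^{(0)}\in\Pi_{a,b}$ and iterates
\begin{equation}\label{eq:fixed}
\pi^{(k+1)}=T_\lambda(\pi^{(k)}),\qquad T_\lambda(A):=S\bigl(-(HA+C)/\lambda\bigr).
\end{equation}
This agrees with their definition $T_\lambda(A)=\argmin_{\pi\in\Pi_{a,b}}\{\langle\nabla g(A),\pi\rangle+\lambda h(\pi)\}$, since by \eqref{eq:scaling} the function in braces equals $\lambda D(\pi,T_\lambda(A))$ plus a constant on $\Pi_{a,b}$. The next statement is their Theorem~1, together with the additional conclusion \eqref{eq:entrywise}.

\begin{theorem}\label{thm:fixed}
Let $H$ be symmetric, let $\lambda>\|H\|_\infty$, and put $r=\|H\|_\infty/\lambda$. Then
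\begin{equation}\label{eq:contraction}
\|T_\lambda(A)-T_\lambda(A')\|_1\le r\,\|A-A'\|_1\qquad\forall A,A'\in\R^{n\times m}.
\end{equation}
The map $T_\lambda$ has exactly one fixed point $\pi^\star$, which lies in $\Pi_{a,b}^+$. For every $T\ge1$, the iterates \eqref{eq:fixed} satisfy
\begin{align}
\|\pi^{(T)}-\pi^\star\|_1&\le\frac{r^T}{1-r}\,\|\pi^{(1)}-\pi^{(0)}\|_1,\label{eq:rate}\\
\|\log\pi^{(T)}-\log\pi^\star\|_\infty&\le4r^T.\label{eq:entrywise}
\end{align}
\end{theorem}

\begin{remark}
The bound \eqref{eq:entrywise} is useful for individualized inference. It shows that after $T$ scalings, \emph{every} imputed outcome is within $(e^{4r^T}-1)\max_i|Y_i|$ of its limit. A direct use of \eqref{eq:rate} for this purpose loses a factor $1/b_j$, which is the number of treated units when $b$ is uniform.
\end{remark}

\subsection{Steepest Descent Algorithm}

For $\lambda\ge0$, Algorithm~3 of \cite{HL24} with a constant step size $\tau>0$ is
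\begin{equation}\label{eq:descent}
\pi^{(k+1)}=S\bigl(\rho\log\pi^{(k)}-\tau\nabla g(\pi^{(k)})\bigr),\qquad\rho:=1-\tau\lambda .
\end{equation}
The logarithm requires $\pi^{(0)}\in\Pi_{a,b}^+$.

\begin{theorem}\label{thm:descent}
Let $H$ be symmetric and positive semidefinite, $\lambda\ge0$, and $\tau^{-1}\ge\|H\|_\infty+\lambda$. Let $\pi^\star$ be a minimizer of \eqref{eq:problem}, and put $R=D(\pi^\star,\pi^{(0)})$. For every $T\ge1$, the iterates \eqref{eq:descent} satisfy
\begin{equation}\label{eq:value}
f(\pi^{(T)})-f(\pi^\star)\le\frac{R}{\tau T}.
\end{equation}
If $\lambda>0$, the minimizer is unique, it lies in $\Pi_{a,b}^+$, and
\begin{equation}\label{eq:distance}
\|\pi^{(T)}-\pi^\star\|_1^2\le2\rho^TR\le\frac{2R}{\lambda\tau T}.
\end{equation}
For the initial coupling $\pi^{(0)}=ab^\top$, we have $R\le\log\min(n,m)\le\log(nm)$.
\end{theorem}

\begin{remark}
Theorem~2 of \cite{HL24} states the two $1/T$ bounds with $\log(nm)$ in place of $R$, for an arbitrary initial coupling. Its proof uses $R\le\log(nm)$, and Theorem~\ref{thm:descent} recovers the statement whenever this inequality holds. Without a condition on $\pi^{(0)}$, the statement is false. Take $n=m=2$, uniform $a$ and $b$, $H=C=0$, $\lambda=1$, $\tau=1/2$, and
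\[
\pi^{(0)}=\frac12\begin{pmatrix}s&1-s\\1-s&s\end{pmatrix},\qquad 0<s<1.
\]
All entries of $\pi^\star$ equal $1/4$. Each step preserves the displayed form and replaces $s/(1-s)$ by its square root. Fix $T=6$ and let $s\to1$. The left sides of \eqref{eq:value} and \eqref{eq:distance} tend to $\log2$ and $1$, whereas the claimed bounds are $\frac23\log2$ and $\frac43\log2<1$.
\end{remark}

\section{Conclusion}

The contraction behind convexified matching follows from conservation of row and column sums and the slope of the log-odds function. No convexity estimate is needed, and the argument controls each weight separately. It relies on the gradient $H\pi+C$ acting column by column, so it does not replace the entropic stability bound for general cost perturbations. For the damped iteration we still use convexity, through one identity that gives both convergence bounds and makes the role of the initial coupling explicit.

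\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:fixed}}

We compare two couplings, one of which is a reweighting of the other.

\begin{lemma}\label{lem:odds}
Let $P,Q\in\Pi_{a,b}^+$ satisfy $P_{ij}=Q_{ij}\,e^{u_i+W_{ij}}$. Let $\omega$ be the sum of the lengths of the intervals $I_j=[\min_iW_{ij},\max_iW_{ij}]$, $1\le j\le m$. Then
\[
\max W-\min W\le\omega\qquad\text{and}\qquad\|P-Q\|_1\le\omega/2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:odds}]
For a nonempty proper set $J$ of columns, let $p_i=\sum_{j\in J}P_{ij}/a_i$ and $q_i=\sum_{j\in J}Q_{ij}/a_i$ be its shares of row $i$. Write $\logit t=\log\frac{t}{1-t}$. The factor $e^{u_i}$ cancels from the odds, so
\begin{equation}\label{eq:odds}
\logit p_i-\logit q_i=\log\frac{\avg_{j\in J}\,e^{W_{ij}}}{\avg_{j\notin J}\,e^{W_{ij}}},
\end{equation}
where both averages have weights proportional to $Q_{ij}$.

Suppose that some point of $[\min W,\max W]$ lies in none of the intervals $I_j$. Let $J$ consist of the columns whose intervals lie above that point. The other intervals lie below it, and both kinds occur. By \eqref{eq:odds}, $p_i>q_i$ in every row. This contradicts $\sum_ia_ip_i=\sum_{j\in J}b_j=\sum_ia_iq_i$. The intervals therefore cover $[\min W,\max W]$, which proves the first claim.

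Now fix a row $i$ in which $P$ and $Q$ differ, and take $J=\{j:P_{ij}>Q_{ij}\}$. This set is nonempty and proper because the row sums agree. By the first claim, \eqref{eq:odds} is at most $\omega$. Since the derivative of $\logit$ is $\frac1{t(1-t)}\ge4$,
\[
\sum_j|P_{ij}-Q_{ij}|=2a_i(p_i-q_i)\le a_i\,\omega/2 .
\]
Summing over the rows proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $P=T_\lambda(A)$, $Q=T_\lambda(A')$, and $X=A-A'$. By \eqref{eq:scaling}, Lemma~\ref{lem:odds} applies with $W_{ij}=v_j-(HX)_{ij}/\lambda$ for some $v\in\R^m$. Since $|W_{ij}-v_j|\le r\sum_l|X_{lj}|$, we have $\omega\le2r\|X\|_1$. This proves \eqref{eq:contraction}. The contraction mapping principle now gives a unique fixed point $\pi^\star=T_\lambda(\pi^\star)\in\Pi_{a,b}^+$ and the error estimate \eqref{eq:rate}.

It remains to prove the additional bound \eqref{eq:entrywise}. Within a row of $\log P-\log Q$, any two entries differ by at most $\omega$. Each row has a nonnegative entry and a nonpositive entry, because the row sums of $P$ and $Q$ agree. Hence $\|\log P-\log Q\|_\infty\le\omega\le2r\|X\|_1$. Take $A=\pi^{(T-1)}$ and $A'=\pi^\star$, for which $\|X\|_1\le r^{T-1}\|\pi^{(0)}-\pi^\star\|_1\le2r^{T-1}$.
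\end{proof}

\subsection{Proof of Theorem \ref{thm:descent}}

This proof does use Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\|\pi-P\|_1^2\le2D(\pi,P)\qquad\forall\pi\in\Pi_{a,b},\ P\in\Pi_{a,b}^+ .
\end{equation}
For completeness, we recall the standard argument (cf.\ \cite{Nes05}). Put $X=\pi-P$ and $\varphi(t)=D(P+tX,P)$. Then $\varphi(0)=\varphi'(0)=0$, and Cauchy--Schwarz gives $\varphi''(t)=\sum_{i,j}X_{ij}^2/(P+tX)_{ij}\ge\|X\|_1^2$ for $0\le t<1$. Integrating twice yields \eqref{eq:pinsker}.

\begin{proof}[Proof of Theorem \ref{thm:descent}]
Write $P=\pi^{(k)}$, $Q=\pi^{(k+1)}$, and
\[
E(\pi)=\rho D(\pi,P)-\tfrac\tau2\langle\pi-P,H(\pi-P)\rangle .
\]
We have $0\le\langle X,HX\rangle\le\|H\|_\infty\|X\|_1^2$ for all $X$, and $\tau\|H\|_\infty\le\rho\le1$. Thus \eqref{eq:pinsker} gives $0\le E(\pi)\le\rho D(\pi,P)$. The identity we need is that
\begin{equation}\label{eq:identity}
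\tau f(\pi)+E(\pi)-D(\pi,Q)\quad\text{is constant on }\Pi_{a,b}.
\end{equation}
Indeed, the quadratic terms cancel, and the terms $\pi_{ij}\log\pi_{ij}$ cancel because $\tau\lambda+\rho=1$. Up to a constant, what remains is $\langle\pi,\tau\nabla g(P)-\rho\log P+\log Q\rangle$. By \eqref{eq:scaling} and \eqref{eq:descent}, this equals $\sum_{i,j}\pi_{ij}(u_i+v_j)=a^\top u+b^\top v$.

Equating the values of \eqref{eq:identity} at $Q$ and at $\pi$, and using the bounds on $E$, we get
\begin{equation}\label{eq:step}
\tau\bigl(f(\pi^{(k+1)})-f(\pi)\bigr)\le\rho D(\pi,\pi^{(k)})-D(\pi,\pi^{(k+1)}).
\end{equation}
The choice $\pi=\pi^{(k)}$ shows that $f(\pi^{(k)})$ is nonincreasing. The choice $\pi=\pi^\star$, summed over $0\le k<T$, then gives \eqref{eq:value}.

For $\pi=\pi^\star$, the left side of \eqref{eq:step} is nonnegative, so $D(\pi^\star,\pi^{(T)})\le\rho^TR$. When $\lambda>0$, this gives \eqref{eq:distance} by \eqref{eq:pinsker} and $T\rho^T\le\sum_{k\ge0}\rho^k=1/(\lambda\tau)$. Every minimizer is thus the limit of the iterates, so there is only one. It has no zero entry, since otherwise $f$ would have slope $-\infty$ at $\pi^\star$ along the segment toward $ab^\top$.

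Finally, $\pi^\star_{ij}\le a_i$ implies $D(\pi^\star,ab^\top)\le\sum_jb_j\log(1/b_j)\le\log m$. Exchanging rows and columns gives the bound $\log n$.
\end{proof}

\begin{remark}
The identity \eqref{eq:identity} holds for every $\tau>0$. Take $\tau=1/\lambda$, and let $P=Q=\pi^\star$ be the fixed point in Theorem~\ref{thm:fixed}. Then
\[
f(\pi)-f(\pi^\star)=\tfrac12\langle\pi-\pi^\star,H(\pi-\pi^\star)\rangle+\lambda D(\pi,\pi^\star).
\]
In particular, that fixed point is the unique solution of \eqref{eq:problem} when $H$ is positive semidefinite, as it is in convexified matching.
\end{remark}

\end{document}
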